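\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tc}{\tilde{c}}

\title{On the Jeffreys centroids: A proof from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Clustering histograms under the symmetrized Kullback-Leibler divergence relies on Jeffreys centroids.
Nielsen (2013) expressed the centroid of {\em positive} histograms through the Lambert $W$ function, and showed that its normalization is a guaranteed approximation of the centroid of {\em frequency} histograms.
This note derives both theorems from one identity.
We first add and subtract a linear term, which writes the loss as a constant plus two Kullback-Leibler divergences that vanish at the same point.
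This proves the closed form with no differentiation and no convexity argument.
We then evaluate the identity at the normalized centroid, and obtain the exact cost of normalizing. The guarantee follows without auxiliary lemmas.
\end{abstract}

\section{Introduction: Motivation and prior work}

\subsection{Motivation: Centroids for histogram clustering}

Documents and images are often summarized by histograms of word or feature counts.
When such histograms are grouped by $k$-means, each round replaces the center of a cluster by the point of least average divergence to its members.
For the Kullback-Leibler divergence, this point is the arithmetic or the geometric mean, according to the order of the arguments.
The reason is that the average divergence equals a constant plus one divergence to that mean~\cite{Banerjee,NielsenNock}.
We give a reason of the same kind for the symmetrized divergence.

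A {\em positive histogram} is a vector $p=(p^1,\ldots,p^d)$ in $\mathbb{R}_+^d=(0,\infty)^d$.
Products, quotients and functions of histograms are taken {\em bin by bin}, and a sign $\sum$ without an index sums over the $d$ bins.
The mass of $p$ is $w_p=\sum p$.
The {\em frequency histograms} are those of mass one, and they form the simplex $\Delta_d$.
The extended Kullback-Leibler divergence and the Jeffreys divergence are
\[
\KL(p:q)=\sum\Big(p\log\frac pq+q-p\Big),\qquad
J(p,q)=\KL(p:q)+\KL(q:p)=\sum(p-q)\log\frac pq .
\]
The inequality $\log t\le t-1$, strict for $t\neq1$, gives at $t=q^i/p^i$:
\begin{equation}\label{eq:gibbs}
\KL(p:q)\ge0,\quad\text{with equality if and only if }p=q.
\end{equation}
This is the only inequality on which the two theorems below rest.

Let $\HH=\{h_1,\ldots,h_n\}$ be positive histograms with weights $\pi_j>0$ adding up to one. Put
\[
J(x,\HH)=\sum_{j=1}^n\pi_jJ(x,h_j),\qquad \KL(x:\HH)=\sum_{j=1}^n\pi_j\KL(x:h_j).
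\]
The {\em Jeffreys positive centroid} $c$ minimizes the loss $J(\cdot,\HH)$ over $\mathbb{R}_+^d$.
When all the $h_j$ lie in $\Delta_d$, the {\em Jeffreys frequency centroid} $\tc$ minimizes it over $\Delta_d$.

\subsection{Prior work and contributions}

Veldhuis~\cite{Veldhuis} reduced the frequency centroid problem to a sum of two divergences, one involving the arithmetic mean and one the geometric mean, and solved it iteratively.
Nielsen and Nock~\cite{NielsenNock} extended this reduction to symmetrized Bregman divergences.
The two terms vanish at different points, so an optimization problem remains.

Nielsen~\cite{Nielsen13} solved that problem for positive histograms.
His proof expands the loss, differentiates it in each bin, and solves the resulting equation with the Lambert $W$ function. Convexity then makes the critical point the unique minimizer.
He also proved that, for frequency histograms, $w_c\le1$ and the normalized centroid $\tc'=c/w_c$ satisfies
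\begin{equation}\label{eq:nielsen}
1\le\alpha_{\tc'}:=\frac{J(\tc',\HH)}{J(\tc,\HH)}
\le1+\Big(\frac1{w_c}-1\Big)\frac{\KL(c:\HH)}{J(c,\HH)}\le\frac1{w_c}.
\end{equation}
This takes a separate argument, with one lemma bounding $w_c$ through the arithmetic-geometric mean inequality, a second lemma on rescaling $J$, and a further formula for rescaling $\KL$.
These are the simplest earlier proofs that we know.
Later accounts quote the closed form~\cite{Nielsen24} or return to the same scalar minimization~\cite{Nielsen25}.

Our contribution is to move a linear term from one of the two divergences to the other, so that they vanish at the {\em same} point.
Nothing is then left to optimize, and the resulting identity, Eq.~\ref{eq:identity}, proves both of Nielsen's theorems.
We have not seen this identity, or the exact cost in Eq.~\ref{eq:cost}, in the literature.
The devices behind them are classical.
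Splitting a sum by a linear term is the idea of Fenchel duality~\cite{Rockafellar}.
Certifying a minimum by a divergence remainder is the method used for the sided centroids~\cite{Banerjee,NielsenNock}, and recently for exponential families by Dymetman~\cite{Dymetman}.
From~\cite{Nielsen13} we keep the initial expansion of the loss and the comparison of $c$, $\tc$ and $\tc'$.
Eq.~\ref{eq:mass} adapts the summation used in~\cite{Veldhuis,Nielsen13} to identify a Lagrange multiplier.
No result of these works is assumed.

Section~\ref{sec:positive} proves the identity and the closed form.
Section~\ref{sec:frequency} treats frequency histograms.
Section~\ref{sec:discussion} compares the proofs and records a by-product, and Section~\ref{sec:conclusion} concludes.

\section{Jeffreys positive centroid}\label{sec:positive}

Let $a=\sum_j\pi_jh_j$ and $g=\prod_jh_j^{\pi_j}$ be the weighted arithmetic and geometric means of $\HH$.
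The Lambert function $W$ is the inverse of the increasing bijection $t\mapsto te^t$ of $(0,\infty)$.

\begin{theorem}\label{thm:positive}
Let $u=W(ea/g)$ and $c=a/u$. For every $x\in\mathbb{R}_+^d$,
\begin{equation}\label{eq:identity}
J(x,\HH)=J(c,\HH)+\KL(x:c)+\KL(a:ux).
\end{equation}
Hence the Jeffreys positive centroid exists, is unique, and has bins $c^i=a^i/W(ea^i/g^i)$.
\end{theorem}

\begin{proof}
Write $\equiv$ for equality up to an additive term independent of $x$.
Expand the loss, then subtract and add $\sum ux$:
\begin{equation}\label{eq:split}
J(x,\HH)\equiv\sum\Big(x\log\frac xg-ux\Big)+\sum\big(ux-a\log x\big)
\equiv\KL(x:ge^{u-1})+\KL(a:ux).
\end{equation}
The equation $ue^u=ea/g$ says that $ge^{u-1}=a/u=c$.
So both divergences vanish at $x=c$, and the omitted constant is $J(c,\HH)$.
By Eq.~\ref{eq:gibbs}, both are positive at every other $x$.
\end{proof}

The formula does not have to be guessed.
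Eq.~\ref{eq:split} holds for {\em every} $u\in\mathbb{R}_+^d$, and $u=(1,\ldots,1)$ gives the known reduction to the two means.
Its two terms vanish at $ge^{u-1}$ and at $a/u$, and equating these points gives the equation that defines $W$.

\section{Jeffreys frequency centroid}\label{sec:frequency}

From now on the $h_j$ are frequency histograms, so that $w_a=1$.
We assume that they are not all equal, so that $J(c,\HH)>0$.
(Otherwise $c=\tc=\tc'=h_1$, all three losses are zero, and the ratio $\alpha_{\tc'}$ is undefined.)

\subsection{A guaranteed approximation}

\begin{theorem}\label{thm:frequency}
The mass $w=w_c$ satisfies $0<w\le1$, and the normalized centroid $\tc'=c/w$ has loss
\begin{equation}\label{eq:cost}
J(\tc',\HH)=J(c,\HH)+\frac{(1-w)^2}{w}.
\end{equation}
Its approximation factor satisfies
\begin{equation}\label{eq:factor}
1\le\alpha_{\tc'}
\le1+\frac12\Big(\frac1w-1\Big)\frac{\KL(c:\HH)}{J(c,\HH)}
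\le1+\Big(\frac1w-1\Big)\frac{\KL(c:\HH)}{J(c,\HH)}
\le\frac1w .
\end{equation}
\end{theorem}

\begin{proof}
Since $c\log(c/g)=c(u-1)=a-c$, we have
\begin{equation}\label{eq:mass}
0\le\KL(c:\HH)=\sum\Big(c\log\frac cg+a-c\Big)=2(1-w),
\end{equation}
so $w\le1$.
Now put $x=\tc'$ in Eq.~\ref{eq:identity}. Both $\tc'$ and $a$ have mass one, so
\begin{align*}
J(\tc',\HH)-J(c,\HH)&=\KL(\tc':w\tc')+\KL(a:a/w)\\
&=(w-1-\log w)+\Big(\frac1w-1+\log w\Big)=\frac{(1-w)^2}{w}.
\end{align*}
By Eq.~\ref{eq:mass}, this equals $\frac12(\frac1w-1)\KL(c:\HH)$.
Divide by $J(c,\HH)$.
Eq.~\ref{eq:factor} then follows from $\KL(c:\HH)\le J(c,\HH)\le J(\tc,\HH)\le J(\tc',\HH)$.
\end{proof}

Eq.~\ref{eq:factor} contains Eq.~\ref{eq:nielsen}, so both theorems of~\cite{Nielsen13} are now proved.\footnote{The divergence $\KL$ is defined in~\cite{Nielsen13} as it is here, but one step of the proof there uses it without the terms $q-p$.
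Under that reading, $\KL(c:\HH)$ equals $1-w$ instead of $2(1-w)$, and the middle bound of Eq.~\ref{eq:nielsen} is the bound with the factor $\frac12$ in Eq.~\ref{eq:factor}. Both readings are therefore covered.}

\subsection{The exact centroid from the same splitting}

The description of $\tc$ obtained in~\cite{Nielsen13} from a Lagrangian can also be read off Eq.~\ref{eq:split}, together with the existence and uniqueness of $\tc$.
For real $\mu$, put $u_\mu=W(e^{1+\mu}a/g)$ and $c_\mu=a/u_\mu$, so that $ge^{u_\mu-1}=e^\mu c_\mu$.
On $\Delta_d$ the term $\mu\sum x$ is constant, so Eq.~\ref{eq:split} with $u_\mu$ in place of $u$ becomes
\[
J(x,\HH)\equiv\KL(x:c_\mu)+\KL(a:u_\mu x),\qquad x\in\Delta_d .
\]
As $\mu$ runs through $\mathbb{R}$, the mass of $c_\mu$ decreases continuously and strictly from $\infty$ to $0$.
Thus $c_\mu\in\Delta_d$ for exactly one $\mu$.
Both divergences vanish at this point and nowhere else, so it is the unique frequency centroid.

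\section{Discussion}\label{sec:discussion}

Nielsen's proof of the closed form is already short, and ours takes about the same space.
What we save there is machinery: there is no derivative, no critical point equation to solve, and no passage from a critical point to a global minimum.
The saving in length comes in Theorem~\ref{thm:frequency}.
The earlier proof locates the minimum, and needs new lemmas to evaluate the loss elsewhere.
Eq.~\ref{eq:identity} gives the loss everywhere.
One substitution therefore replaces the rescaling formulas for $J$ and $\KL$, and the arithmetic-geometric mean inequality is not used.

The experiments of~\cite{Nielsen13} found $\alpha_{\tc'}$ much closer to one than the bound $1/w$ suggests.
The identity partly explains this. The following by-product plays no role in the proofs above.

\begin{corollary}
In the setting of Theorem~\ref{thm:frequency}, $\alpha_{\tc'}\le1+\frac14\big(\frac1w-1\big)^2$.
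\end{corollary}

\begin{proof}
The arithmetic-geometric mean inequality gives $u^i\ge W(e)=1$ in every bin, so
$\KL(a:ux)=\sum u\,(c\log\frac cx+x-c)\ge\KL(c:x)$.
By Eq.~\ref{eq:identity} and $c=w\tc'$,
\[
J(\tc,\HH)-J(c,\HH)\ge J(\tc,c)=\KL(\tc:\tc')+w\KL(\tc':\tc)+(1-w)\log\frac1w .
\]
Drop the two divergences on the right, combine with Eq.~\ref{eq:cost}, and set $s=\frac1w-1\ge0$:
\[
J(\tc',\HH)-J(\tc,\HH)\le(1-w)\big(s-\log(1+s)\big)\le(1-w)\frac{s^2}{2}\le\frac{s^2}{4}\,J(\tc,\HH).
\]
The last step uses $2(1-w)=\KL(c:\HH)\le J(\tc,\HH)$.
\end{proof}

For example, the smallest mass reported in~\cite[Table~1]{Nielsen13} is slightly above $5/6$.
At $w=5/6$, the guaranteed factor improves from $1.2$ to $1.01$.

\section{Conclusion}\label{sec:conclusion}

Up to a constant, the Jeffreys loss is a sum of two Kullback-Leibler divergences with a common zero.
That zero is Nielsen's closed-form centroid.
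At the normalized centroid the two divergences add up to $(1-w_c)^2/w_c$, which gives his approximation guarantee.

\end{document}
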